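# Sharp Limits on What the Hellinger Entropy of a Prior Says About the Mutual Information Between a Parameter and n Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

A parameter is drawn from a prior on a dominated, Hellinger-separable family of distributions, and $n$ conditionally independent observations are made. Haussler and Opper showed that the mutual information $I_n$ between parameter and observations grows like $(d/2)\ln n$ when the prior has Hellinger information dimension $d$. They assumed that the family has finite metric dimension, and that relative entropy is at most a constant times squared Hellinger distance.

We show that the second assumption can be dropped, and that the first can be relaxed to metric order zero but to no positive order. On a family of metric order $0<\alpha<\infty$, the limit points of $I_n/\ln n$ lie in $[d/(2+\alpha),\,d/2]$. Every value in this interval occurs, for some prior, inside every such family that satisfies the second assumption. We also find the exact range of growth exponents for priors of polynomial entropy, and an unavoidable $\ln\ln n$ term in finite dimensions. Finally, we show that an inequality between two entropies quoted in their argument is false as stated. For general metric spaces we find its best replacement at every ratio of radii, up to an additive constant.

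## 1 Introduction

Suppose that an unknown parameter $\theta$ selects one distribution $P_\theta$ from a known family, and that a learner must predict independent draws $Y_1,\ldots,Y_n$ from it, one at a time. When $\theta$ has a prior distribution, the least average excess log loss over the whole sequence is the mutual information $I_n=I(\Theta;Y^n)$. The same number is the least average redundancy of a code for the observations. For smooth families with $d$ real parameters and a smooth prior, it is $(d/2)\ln n+O(1)$ [6].

Haussler and Opper [9] extended the leading term of this law to abstract parameter spaces. In their version, $d$ is the information dimension of the prior in the Hellinger metric $h$. They made two assumptions.

- **(F)** The family has finite upper metric dimension.
- **(B)** For some $b<\infty$, $D(P_\theta\|P_{\theta'})\le b\,h^2(\theta,\theta')$ for all $\theta,\theta'$.

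They asked how far their assumptions can be weakened, and which scaling laws hold in infinite dimensions.

Their later paper [10] replaced (B) by a uniform moment condition on the densities. That paper and Yang and Barron [20] found, under conditions of this kind, the growth rate of the *minimax* risk for families with metric entropy about $\epsilon^{-\alpha}$. The exponent $\alpha$ is called the metric order. For a fixed prior, the usual upper bounds involve relative entropy neighborhoods [2, 12]. Le Cam [15] and Birgé [4] worked with Hellinger balls alone, but their results concern estimation error rather than information. For additive noise in a finite dimensional space, the link between mutual information and information dimension is well understood [8, 11, 19].

In this paper we treat both questions for a fixed prior. Let $H_\epsilon$ be the $\epsilon$-entropy of the prior. Without (B), we prove the following bounds and show that each is attained.

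| Family | Entropy $H_\epsilon$ | Least $I_n$ | Greatest $I_n$ |
|---|---|---|---|
| satisfies (F) | $d\ln\frac1\epsilon+O(1)$ | $\frac d2\ln\frac{n}{\ln n}+O(1)$ | $\frac d2\ln n+O(1)$ |
| order $\alpha<\infty$ | $\sim d\ln\frac1\epsilon$ | $\sim\frac{d}{2+\alpha}\ln n$ | $\sim\frac d2\ln n$ |
| order $\alpha<\infty$ | $\epsilon^{-\beta+o(1)}$, $0<\beta\le\alpha$ | $n^{\beta/(2+\alpha)+o(1)}$ | $n^{\beta/2+o(1)}$ if $\beta<2$, otherwise $\infty$ |

For $\alpha>0$ the range in the second row is sharp in two further senses. First, one metric space with one prior carries families that realize every value in the range. So no further knowledge of the Hellinger geometry can narrow it in general. Second, every family of order $\alpha$ that satisfies (B) carries priors that realize every value. For example, a Lipschitz class of densities on $[0,1]$ with values in $[1/2,2]$ has order 1 [13]. The possible limits of $I_n/\ln n$ for priors of dimension $d$ on this class are exactly $[d/3,d/2]$.

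Two statements in [9] need correction. Theorem 4 there, on instantaneous information gain, does not list (F) among its hypotheses, and it is false without some such hypothesis. Lemma 3(2) there asserts that $H_{2\epsilon}$ is at most the volume-scaling entropy $V_\epsilon$. We show that $H_{c\epsilon}$ can exceed $V_\epsilon$ by about $\ln V_\epsilon$ for every $c<4$, while $H_{4\epsilon}\le V_\epsilon$ always. The conclusions about dimension that [9] draws from that lemma remain valid.

Section 2 gives the general inequalities and Section 3 the explicit examples. Section 4 compares the entropies and establishes the ranges above. Section 5 treats instantaneous information gain.

## 2 Definitions and Basic Inequalities

The distributions $P_\theta$ have jointly measurable densities $p_\theta$ with respect to a $\sigma$-finite measure. Put
$$A(\theta,\theta')=\int\sqrt{p_\theta p_{\theta'}},\qquad h=\sqrt{1-A}.$$
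Our $h$ is half the metric $\Delta_H^{1/2}$ of [9]. Throughout, $(\Theta,h)$ is a separable metric space and the prior $\mu$ is a Borel probability measure. We write $I_n(\mu)$ when the prior needs to be shown.

The following quantities make sense in any separable metric space with a probability measure.

- The *metric entropy* $K_\epsilon$ is the logarithm of the least number of cells in a partition into Borel sets of diameter at most $\epsilon$.
- The *$\epsilon$-entropy* $H_\epsilon$ is the infimum of the entropies of countable partitions into such sets.
- The *volume-scaling entropy* is $V_\epsilon=-\int\ln\mu(B(\theta,\epsilon))\,d\mu(\theta)$, where $B(\theta,\epsilon)$ is the closed ball.

Each ball contains the cell of its center, so $V_\epsilon\le H_\epsilon\le K_\epsilon$. By separability, to bound $H_\epsilon$ it suffices to partition a set of full measure.

The upper and lower information dimensions $\overline d$ and $\underline d$ are the upper and lower limits of $H_\epsilon/\ln(1/\epsilon)$ as $\epsilon\to0$. When they agree we write $d$. Assumption (F) says that $K_\epsilon=O(\ln(1/\epsilon))$. The *upper metric order* is
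$$\alpha=\limsup_{\epsilon\to0}\frac{\ln(1+K_\epsilon)}{\ln(1/\epsilon)}\in[0,\infty].$$
We omit the word "upper" when the limit exists.

We use Theorem 1 of [9], which states that
$$-\int\ln\int A(\theta^*,\theta)^n\,d\mu(\theta)\,d\mu(\theta^*)\;\le\; I_n\;\le\;-\int\ln\int e^{-nD(P_{\theta^*}\|P_\theta)}\,d\mu(\theta)\,d\mu(\theta^*).\tag{1}$$
Under (B), restricting the inner integral on the right to a ball gives
$$I_n\le V_\epsilon+bn\epsilon^2.\tag{2}$$
The next theorem does not use (B).

**Theorem 1** *For every family, every prior and every $n\ge1$,*
$$I_n\le 2n\int_0^1 V_{\sqrt s}\,(1-s)^{2n-1}\,ds.\tag{3}$$
*For every $r>0$ with $K_r<\infty$,*
$$I_n\ge V_r-\ln\left(1+e^{K_r-nr^2}\right).\tag{4}$$

Roughly, $I_n$ lies between the entropies of the prior at two scales. One is $n^{-1/2}$. The other solves the equation $K_r=nr^2$ of Le Cam and Birgé [15, 3].

Inequality (4) is a small sharpening of Lemma 3(3) of [9]. Inequality (3) comes from the following lemma. Its right side has the shape of a majorizing measure integral [18]. Related tools are Kosaki's variational formula for relative entropy [14] and Audenaert's total variation bound for two-component mixtures [1].

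**Lemma 1** *Let $P$ have density $p$, let $Q$ have density $q=\int q_\theta\,d\mu(\theta)$ for probability densities $q_\theta$, and let $F(\theta)=(\int\sqrt{pq_\theta})^2$. Then*
$$D(P\|Q)\le-\int_0^1\ln\mu\{F\ge a\}\,da.$$

Proof: Realize $\theta\sim\mu$ jointly with a uniform variable $U$ on $(0,1)$, in such a way that $F(\theta)=f(U)$ for a nonincreasing function $f$. Fix $\eta>0$. For $0\le m\le1$ and $p(y)>0$, put
$$Z_m(y)=\eta+\mathbb E_{\theta,U}\left[\mathbf 1\{U\le m\}\frac{q_\theta(y)}{p(y)}\right].$$
Then $\mathbb E_PZ_m\le\eta+m$. For $P$-almost every $y$ the map $m\mapsto Z_m(y)$ is absolutely continuous, so
$$\ln\frac{Z_1}{\eta}=\int_0^1\frac{dZ_m}{Z_m}=\mathbb E_{\theta,U}\frac{q_\theta/p}{Z_U}.$$
By the Cauchy–Schwarz inequality, for all $\theta$ and $m$,
$$F(\theta)=\left(\mathbb E_P\sqrt{q_\theta/p}\right)^2\le(\eta+m)\,\mathbb E_P\frac{q_\theta/p}{Z_m}.$$
Therefore
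$$\mathbb E_P\ln\frac{\eta+q/p}{\eta}\ge\int_0^1\frac{f(m)}{\eta+m}\,dm=\int_0^1\ln\frac{\eta+\mu\{F\ge a\}}{\eta}\,da.$$
Cancel $\ln\eta$ and let $\eta$ decrease to 0, using monotone convergence. □

Proof of Theorem 1: Apply the lemma to $P=P_{\theta^*}^n$ and the mixture of the $P_\theta^n$. Then $F(\theta)=A(\theta^*,\theta)^{2n}$, and averaging over $\theta^*$ gives
$$I_n\le-\int\int_0^1\ln\mu\{A(\theta^*,\cdot)^{2n}\ge a\}\,da\,d\mu(\theta^*).\tag{5}$$
The substitution $a=(1-s)^{2n}$ turns this into (3).

For (4), write $m(\theta^*)=\mu(B(\theta^*,r))$. The inner integral on the left of (1) is at most $m(\theta^*)+e^{-nr^2}$. Hence
$$I_n\ge V_r-\int\ln\left(1+e^{-nr^2}/m\right)d\mu .$$
Each cell of a partition of diameter at most $r$ contributes at most 1 to $\int m^{-1}d\mu$. So this integral is at most $e^{K_r}$, and Jensen's inequality finishes the proof. □

## 3 Examples

**Example 1.** *For no $n$ can the exponent $2n$ in (5) be replaced by $cn$ with $0<c<2$.*

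Let $P_0$ be the point mass at 0 and let $P_1$ be a fair coin, so that $A^2=1/2$. Give $P_1$ prior mass $\eta$. Observing a 1 identifies the parameter, so $I_n\ge(1-2^{-n})\eta\ln(1/\eta)$. With exponent $cn$, the right side of (5) is $1-2^{-cn/2}$ times the entropy of the prior. This is smaller than $I_n$ when $\eta$ is small. □

Several of our priors are *block priors*. These have the form $\mu=\sum_j\pi_j\mu_j$, where $\mu_j$ is uniform on a finite set $S_j$ and the entropy $H(\pi)$ is finite. We specify such a prior by its *weights* $w_j=\pi_j\ln|S_j|$. In each case we start at an index large enough that $\sum\pi_j\le1$, and put the remaining mass on a one-point block. Write $f_j(n)=I_n(\mu_j)/\ln|S_j|$ for the fraction of block $j$ that has been learned, with $f_j=0$ for a one-point block.

**Lemma 2** *For a block prior,*
$$I_n=\sum_jw_jf_j(n)+e_n,$$
*where $e_n$ is nondecreasing and lies in $[0,H(\pi)]$. If $\operatorname{sep}S_j$ is the least distance between distinct points of $S_j$, then*
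$$\sum_{j:\ \operatorname{sep}S_j>\epsilon}w_j\;\le\; H_\epsilon\;\le\; H(\pi)+\sum_{j:\ \operatorname{diam}S_j>\epsilon}w_j .$$

Proof: Let $J$ be the random block index. The first claim is the chain rule, with $e_n=I(J;Y^n)$. The lower bound on $H_\epsilon$ follows from concavity of entropy.

For the upper bound, define a random label equal to $(J,\theta)$ if $\operatorname{diam}S_J>\epsilon$, and to $J$ otherwise. Its entropy is the stated bound. Let $g$ be its mass function, and assign to each $\theta$ the label $\ell(\theta)$ of largest $g$ among those that can occur with $\theta$. The level sets of $\ell$ have diameter at most $\epsilon$. Their entropy is at most $-\int\ln g(\ell(\theta))\,d\mu$, which is at most the entropy of the random label. □

**Example 2.** *Let $0<\alpha<\infty$, $0\le\beta\le\alpha$ and $d>0$. There is a compact metric space of order $\alpha$, with a prior for which $H_\epsilon=d\ln(1/\epsilon)+O(1)$ if $\beta=0$ and $H_\epsilon\asymp\epsilon^{-\beta}$ if $\beta>0$. For each $a\in[0,\alpha]$, this same space is the Hellinger space of a family on a countable set with*
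$$I_n=\frac{d}{2+a}\ln n+O(1)\quad(\beta=0),\qquad I_n\asymp n^{\beta/(2+a)}\quad(0<\beta<2+a).$$
*If $\beta\ge2$, the family with $a=0$ has $I_1=\infty$.*

Put
$$k_j=\lceil j^2e^{\alpha j}\rceil,\qquad m_j=\lceil j^2e^{(\alpha-a)j}\rceil,\qquad \tau_j=\frac{e^{-2j}}{1-2^{-m_j}}.$$
The block $S_j$ is a copy of $\mathbb F_2^{k_j}$. Under $x\in S_j$ the observation is

- a blank, with probability $1-2e^{-2j}$;
- the triple $(j,T,Tx)$, where $T$ is a uniform $m_j\times k_j$ binary matrix, with probability $\tau_j$;
- the symbol $j$, with the remaining probability.

One further parameter $o$ always produces a blank.

Distinct points of $S_j$ have $h^2=\tau_j(1-2^{-m_j})=e^{-2j}$. Points in different blocks share only the blank, whose probability does not involve $a$. So the metric does not depend on $a$. The point $o$ and all blocks from $j$ on form a set of diameter at most $\sqrt2e^{-j}$. It follows that the space is compact and has order $\alpha$.

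Take $w_j=de^{\beta j}$, with the remaining mass at $o$. Then $\pi_j=O(j^{-2})$, and Lemma 2 gives the stated $H_\epsilon$.

Within block $j$, the information is $\ln2$ times the expected rank of a uniform binary matrix with $k_j$ columns and $Nm_j$ rows, where $N$ is binomial$(n,\tau_j)$. Row $i$ lies in the span of the earlier rows with probability at most $2^{i-1-k_j}$. Thus $k_j$ rows have expected rank at least $k_j-1$. Let
$$u_j=n\tau_jm_j/k_j\asymp ne^{-(2+a)j}.$$
Since $m_j\le k_j$, Chebyshev's inequality gives $\Pr(N<n\tau_j/2)\le4/u_j$. Hence
$$1-\frac4{u_j}-\frac1{k_j}\le f_j(n)\le\min(1,u_j).$$
Summing against $w_j$ gives both formulas for $I_n$.

If $a=0$, then $m_j=k_j$ and $f_j(1)\ge\tau_j(1-1/k_j)$. In that case $\sum w_jf_j(1)$ diverges for $\beta\ge2$. □

The next example, and the one in Section 5, use a *parity model* that satisfies (B). Fix lengths $k_j\ge1$ and probabilities $\tau_j>0$ with sum at most 1. A parameter is a sequence $(x_j)$ in which each coordinate is either inactive or a vector in $\mathbb F_2^{k_j}$.

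With probability $\tau_j$ the observation is $(j,u,z)$, where $u$ is uniform in $\mathbb F_2^{k_j}$ and $z$ is a bit. With the remaining probability it is a blank. If coordinate $j$ is active, then $z=u\cdot x_j$ with probability $3/4$. Otherwise $z$ is a fair bit.

All likelihood ratios lie in $[1/3,3]$, so (B) holds by Lemma 5 of [9]. Direct calculation gives
$$h^2(\theta,\theta')\asymp\sum_{j:\,x_j\ne x'_j}\tau_j .$$
We write $C_0=\frac34\ln\frac32+\frac14\ln\frac12$ for the relative entropy of the biased bit with respect to the fair one.

**Example 3.** *For each $d>0$ there is a family satisfying (F) and (B), and a prior with $H_\epsilon=d\ln(1/\epsilon)+O(1)$, for which*
$$I_n\le\tfrac d2\ln n-\tfrac d2\ln\ln n+O(1).$$

Take $\tau_j$ proportional to $2^{-2j/d}$. For $i\ge0$, let group $i$ consist of the indices $2^i\le j<2^{i+1}$, and give these indices length $k_j=2^i-i$. Let $\Theta$ consist of the sequences with exactly one active coordinate in each group. Group $i$ then has $2^{2^i}$ states. Choose the states uniformly and independently.

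Let $\Pi_t$ be the partition according to the first $t$ coordinates. It has at most $2^{2t+1}$ cells. If $t=2^i-1+s$ with $0\le s<2^i$, its entropy is
$$(2^i-1)\ln2+s\ln2-(1-s2^{-i})\ln(1-s2^{-i})=t\ln2+O(1).$$
Parameters that first differ at coordinate $j$ have $h\asymp2^{-j/d}$. This gives (F) and the formula for $H_\epsilon$.

Conditional on a cell of $\Pi_t$, the mutual information is at most the average relative entropy to any fixed distribution. Use the distribution that has the given first $t$ coordinates and all later ones inactive. Coordinate $j$ is active with probability at most $2/j$, so
$$I_n\le H(\Pi_t)+nC_0\sum_{j>t}\frac{2\tau_j}{j}=t\ln2+O\left(1+\frac{n2^{-2t/d}}{t}\right).$$
Now choose $t$ with $2^{-2t/d}\asymp(\ln n)/n$. □

For comparison, keep these $\tau_j$ but let every coordinate be an active, independent fair bit. Then $\mu(B(\theta,\epsilon))\asymp\epsilon^d$ uniformly, and again $H_\epsilon=d\ln(1/\epsilon)+O(1)$. In this case (1) gives $I_n=\frac d2\ln n+O(1)$.

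## 4 Entropy, dimension and the range of the mutual information

Theorem 1 is stated in terms of $V_\epsilon$, while dimension is defined through $H_\epsilon$. To pass between them, Lemma 3(2) of [9] quotes the inequality $H_{2\epsilon}\le V_\epsilon$ and attributes it to Posner and Rodemich [17]. Our remarks concern the statement as printed in [9].

That statement fails for the uniform measure on a cycle of length 7, with $\epsilon=1$. Here $V_1=\ln(7/3)$. A set of diameter at most 2 has at most three points, and 3 does not divide 7, so $H_2>\ln(7/3)$.

To find the correct relation, let $\Phi_c(v)$ be the supremum of $H_{c\epsilon}$ over all separable metric probability spaces and all $\epsilon>0$ with $V_\epsilon\le v$.

**Theorem 2** *Let $v>0$. The $O(1)$ terms below refer to $v\to\infty$.*

1. *If $0<c<2$, then $\Phi_c(v)=\infty$.*
2. *If $2\le c<4$, then $v+\ln v-O(1)\le\Phi_c(v)\le v+\ln(1+v)+1$.*
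3. *If $c\ge4$, then $\Phi_c(v)=v$. In particular, $H_{4\epsilon}\le V_\epsilon$ always.*
4. *Restrict the supremum to compactly supported priors on finite dimensional Gaussian location families, with the Hellinger metric. Then part 1 still holds, and for $c=2$ the supremum is at least $v+\ln v-\ln\ln v-O(1)$.*

The upper bounds use two standard devices: random centers, as in [17], and Vitali's selection of disjoint balls. For the lower bounds we force a partition to reveal which of many scales a point belongs to. A similar mechanism produces the logarithmic loss in one-shot channel simulation [5, 16]. Here it must be realized by the balls of a metric, with one measure weighting both the points and the centers.

**Lemma 3** *Let $\mu=\frac1L\sum_{l=1}^L\mu_l$ be an average of probability measures, and let $M$ be a positive integer. Suppose that every cell $C$ of a countable partition $\Pi$ has $\mu_l(C)\le1/(M2^l)$ for all $l$. Then*
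$$H(\Pi)\ge\ln M+\frac{L+1}2\ln2+\ln L-\ln4 .$$

Proof: Choose $l$ uniformly, and then choose $i$ uniformly in $\{1,\ldots,M2^l\}$. Let $q$ be the law of $i$. Let $p_1\ge p_2\ge\cdots$ be the masses of the cells. The hypothesis gives $p_1+\cdots+p_t\le q_1+\cdots+q_t$ for all $t$. Since $\ln(1/p_t)$ is nondecreasing,
$$H(\Pi)\ge\sum_tq_t\ln\frac1{p_t}\ge H(i)=H(i\mid l)+\ln L-H(l\mid i).$$
Here $H(i\mid l)=\ln M+\frac{L+1}2\ln2$.

Let $l_0(i)$ be the least level compatible with $i$. Then $\Pr(l-l_0(i)\ge t)\le2^{-t}$. So $l-l_0(i)$ is a nonnegative integer with mean at most 1, and its entropy is at most $\ln4$. This bounds $H(l\mid i)$. □

Proof of Theorem 2: For general metric spaces we may rescale so that $\epsilon=1$.

*Part 3.* Fix $0<\lambda<1$. At stage $i=0,1,\ldots$, select a maximal collection of unit balls with measure in $(\lambda^{i+1},\lambda^i]$ that are disjoint from one another and from the balls already selected. Each stage is finite. Every unit ball of positive measure meets a selected ball with at least $\lambda$ times its measure.

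List the selected balls $B_1,B_2,\ldots$ by decreasing measure. Assign each point to the first one whose center is within distance 2. The resulting cells $C_t$ have diameter at most 4 and cover a set of full measure. Since $\sum\mu(B_t)\le1$, their entropy is at most
$$-\sum_t\mu(C_t)\ln\mu(B_t)\le V_1+\ln(1/\lambda).$$
Let $\lambda\to1$. Equality holds for a finite space of entropy $v$ with all distances greater than $c$.

*Part 2, upper bound.* Draw centers $z_1,z_2,\ldots$ independently from $\mu$, and let $t(x)$ be the first index with $z_t\in B(x,1)$. Its mean is $1/\mu(B(x,1))$. By Jensen's inequality, some choice of centers has $\int\ln t\,d\mu\le v$.

The level sets of $t$ have diameter at most 2. As in [16], compare their masses with the distribution proportional to $t^{-1-1/v}$, whose normalizing constant is at most $1+v$. This bounds their entropy by $(1+1/v)v+\ln(1+v)$.

*Part 2, lower bound.* Let $L$ be large and put $R=4^L$. By the theorem of Erdős and Sachs [7], there is an $R$-regular graph of girth at least 10 on $N\le4R^9$ vertices. The girth forces $N\ge R^2$.

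Give each vertex an independent uniform level in $\{1,\ldots,L\}$. Retain each edge between levels $l$ and $l'$ independently with probability $2^{-\max(l,l')}$. For a vertex of level $l$, the number of retained neighbors of level $l'$ is binomial with mean
$$R\,2^{-\max(l,l')}/L\ge2^L/L.$$
There are only $e^{O(L)}$ such counts. By Chernoff's bound, we can fix an outcome in which all of them, and all the level sizes, are within a factor 2 of their means.

Use the path metric of the retained graph, truncated at 4. Let $\mu_l$ be uniform on level $l$, and let $\mu$ be the average of the $\mu_l$. Counting the neighbors in levels $l'\le l$, a vertex $x$ of level $l$ has
$$\mu(B(x,1))\ge\frac lL\cdot\frac{R2^{-l}}{4N}.$$
Since $\frac1L\sum_l\ln(L/l)\le1$, we get
$$V_1\le v_0:=\ln\frac{4N}R+\frac{L+1}2\ln2+1,$$
and $v_0\le12L$ for large $L$.

Now let $C$ have diameter less than 4, and hence at most 3. Fix $x_0\in C$. Every shortest path between points of $C$ stays within path distance 4 of $x_0$. By the girth condition, the vertices within that distance induce a tree. A set of diameter at most 3 in a tree is covered by two unit balls.

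Each unit ball contains at most $1+2R2^{-l}/L\le3R2^{-l}/L$ vertices of level $l$. So $\mu_l(C)\le12R2^{-l}/N$. Lemma 3 with $M=\lfloor N/(12R)\rfloor\ge N/(24R)$ gives
$$H_c\ge v_0+\ln L-7 .$$

Given $v$, take $L=\lfloor v/12\rfloor$ and form $\lfloor e^{v-v_0}\rfloor$ distant copies of this space with equal masses. This adds the logarithm of the number of copies to both entropies. The result has $V_1\le v$ and $H_c\ge v+\ln v-O(1)$.

*Parts 1 and 4.* We first work in Euclidean space, using the following consequence of Lévy's concentration inequality. Given $\delta>0$, in all sufficiently high dimensions, any two subsets of the unit sphere of measure at least $\delta$ contain points $w$ and $w'$, one from each, with $|w+w'|\le\delta$.

For part 1, put mass $e^{-v}$ at the origin and spread the rest uniformly over the unit sphere. Then $V_1\le v$. For each $c'<2$, the largest spherical measure of a set of diameter $c'$ tends to 0 as the dimension grows. Hence $H_{c'}\to\infty$.

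For $c=2$, put $r_l=2^{-l-3}$ for $1\le l\le L$. In $\mathbb R\times\mathbb R^N$, let $\mu_l$ be uniform on the cylinder
$$[0,1]\times\{w:\ |w|^2=1-r_l^2\}.$$
Give the axis $[0,1]\times\{0\}$ uniform mass $\eta=1/\ln L$, and divide the rest equally among the cylinders.

A unit ball centered on the axis contains the whole axis. One centered on cylinder $l$ contains a piece of the axis of length at least $r_l$. Therefore
$$V_1\le v_0:=\ln\frac1\eta+(1-\eta)\left(\frac{L+1}2+3\right)\ln2,$$
and $v_0\le L$ for large $L$.

Take $N$ large enough for Lévy's inequality with $\delta=r_L$. Let $C$ have diameter at most $c'=2+r_L^2$. Suppose that its sections in cylinder $l$ at heights $t$ and $t'$ both have spherical measure at least $r_l$. These sections contain points with
$$|w-w'|^2\ge4(1-r_l^2)-r_L^2\ge4-5r_l^2.$$
Since $c'^2\le4+5r_l^2$, it follows that $|t-t'|\le4r_l$. Thus $\mu_l(C)\le5r_l\le2^{-l}$.

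Lemma 3 with $M=1$ and concavity of entropy now give
$$H_{c'}\ge(1-\eta)\left(\frac{L+1}2\ln2+\ln L-\ln4\right)\ge v_0+\ln L-\ln\ln L-5 .$$
Take $L=\lfloor v\rfloor$ and add distant copies as before.

Finally, map each point $x$ to the Gaussian $N(\sigma x,I)$. The Hellinger distance is $g(\sigma|x-x'|)$, where $g(u)=(1-e^{-u^2/8})^{1/2}$. For $\epsilon=g(\sigma)$, the Hellinger $\epsilon$-balls are the Euclidean unit balls. As $\sigma\to0$, Hellinger diameter $c\epsilon$ corresponds to Euclidean diameter $c+o(1)$. Both constructions allow some $c'>c$, so both carry over. □

We can now prove the bounds in the table of Section 1.

**Theorem 3** *Consider any prior on a family of upper metric order $\alpha$.*

1. *Always $\limsup I_n/\ln n\le\overline d/2$. If $\alpha<\infty$, then*
$$\liminf_{n\to\infty}\frac{I_n}{\ln n}\ge\frac{\underline d}{2+\alpha},\qquad\limsup_{n\to\infty}\frac{I_n}{\ln n}\ge\frac{\overline d}{2+\alpha}.$$
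2. *If (F) holds and $H_\epsilon=d\ln(1/\epsilon)+O(1)$, then*
$$\tfrac d2\ln n-\tfrac d2\ln\ln n-O(1)\le I_n\le\tfrac d2\ln n+O(1).$$
3. *Suppose that $H_\epsilon=\epsilon^{-\beta+o(1)}$ with $0<\beta\le\alpha<\infty$. Then $I_n\ge n^{\beta/(2+\alpha)-o(1)}$. If $\beta<2$, then $I_n\le n^{\beta/2+o(1)}$. If (B) holds, then $I_n\le n^{\beta/(2+\beta)+o(1)}$.*

Proof: By (4) and Theorem 2(3),
$$I_n\ge H_{4r}-\ln2\qquad\text{whenever } nr^2\ge K_r.$$
For any $\alpha'>\alpha$ and small $r$, this condition holds once $n\ge r^{-2-\alpha'}$. Under (F) it holds for $r^2=C(\ln n)/n$ with $C$ a large constant. These choices give all the lower bounds.

By (3), $I_n\le\mathbb E\,H_{\sqrt S}$, where $S$ is the minimum of $2n$ independent uniform variables. We have $\mathbb E\ln(1/S)=\ln n+O(1)$, and $\mathbb E\,S^{-\gamma}=O(n^\gamma)$ for $0<\gamma<1$. This gives all the upper bounds except the last. That one is (2) with $\epsilon=n^{-1/(2+\beta)}$. □

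In particular, $I_n/\ln n\to d/2$ on every family of metric order zero, whenever $d$ exists. This holds even if all relative entropies within the family are infinite.

The examples of Section 3 attain the bounds in the table, using families built for the purpose. The next theorem shows that under (B) the family can be fixed in advance.

**Theorem 4** *Let the family satisfy (B).*

1. *Suppose it has metric order $0<\alpha<\infty$. For all $0<d<\infty$ and $\frac1{2+\alpha}\le\kappa_1\le\kappa_2\le\frac12$, there is a prior of information dimension $d$ with*
$$\liminf_{n\to\infty}\frac{I_n}{\ln n}=\kappa_1d,\qquad\limsup_{n\to\infty}\frac{I_n}{\ln n}=\kappa_2d.$$
2. *Under the same hypothesis, for all $0<\beta\le a\le\alpha$ there is a prior with $H_\epsilon=\epsilon^{-\beta+o(1)}$ and $I_n=n^{\beta/(2+a)+o(1)}$.*
3. *With no hypothesis on the order, $\limsup I_n/\ln n=\overline d/2$ holds for every prior if and only if the upper metric order is zero.*

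Proof: We begin by finding blocks for parts 1 and 2. A maximal set with pairwise distances greater than $e^{-j}$ has at least $\exp(K_{2e^{-j}})$ points. Since the metric order exists and is positive, there are $\delta_j\to0$ with
$$K_{e^{-(1-\delta_j)j}}\le\tfrac12K_{2e^{-j}}$$
for large $j$. So some set of diameter at most $e^{-(1-\delta_j)j}$ contains at least $\exp(\frac12K_{2e^{-j}})$ of these points.

Given any numbers $a_j\in[0,\alpha]$, we can therefore choose subsets $S_j$ such that
$$\operatorname{sep}S_j>e^{-j},\qquad\operatorname{diam}S_j\le e^{-j+o(j)},\qquad j^2\le k_j:=\ln|S_j|=e^{a_jj+o(j)}.$$
Put $t_j=(2+a_j)j$. Applying (2) to $S_j$ with $\epsilon=\operatorname{diam}S_j$ gives
$$f_j(n)\le\min\left(1,\ ne^{-t_j+o(j)}\right).\tag{6}$$
Applying (4) to $S_j$ with $r=e^{-j}$ gives
$$f_j(n)\ge1-j^{-2}\qquad\text{for } n\ge k_je^{2j}=e^{t_j+o(j)}.\tag{7}$$

For part 1 take $w_j=d$. By Lemma 2, the prior has dimension $d$. Let $N(t)$ count the indices with $t_j\le t$. For each fixed $\delta>0$, (6) and (7) give
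$$d\,N((1-\delta)\ln n)-O(1)\le I_n\le d\,N((1+\delta)\ln n)+O(1).$$
For the upper bound, note that an index with $t_j>(1+\delta)\ln n$ has $f_j(n)\le e^{-\delta t_j/(1+\delta)+o(j)}$. These terms are summable because $t_j\ge2j$.

Now choose $t_j=j\,g(\ln\ln j)$, where $g$ is a sinusoid with range $[1/\kappa_2,1/\kappa_1]$. This sequence is eventually increasing, so $N(t)/t$ has lower limit $\kappa_1$ and upper limit $\kappa_2$. Part 1 follows.

For part 2 take $a_j=a$ and $w_j=\min(e^{\beta j},k_j/j^2)=e^{\beta j+o(j)}$. Lemma 2 gives the entropy. Since $\beta<2+a$, summing (6) and (7) gives $I_n=n^{\beta/(2+a)+o(1)}$.

In part 3, sufficiency is Theorem 3(1). For necessity, let the upper order be $\alpha\in(0,\infty]$. Choose numbers $s_j\ge1$ with $s_{j+1}\ge js_j$, and finite sets $S_j$ with $\operatorname{sep}S_j>e^{-s_j}$, such that $k_j=\ln|S_j|$ satisfies $\liminf(\ln k_j)/s_j\ge\alpha$. Take $w_j=s_j$. Then $H(\pi)<\infty$, and Lemma 2 gives $\overline d\ge1$.

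By (2), uniformly over all priors, $I_n\le n^{\alpha/(2+\alpha)+o(1)}$ if $\alpha<\infty$, and $I_n\le bn$ in any case. Fix $\kappa$ with $1/(2+\alpha)<\kappa<1/2$. These bounds provide $\delta>0$ such that $f_j(n)\le e^{-\delta s_j}$ for all large $j$ and all $n<e^{s_j/\kappa}$.

So the blocks with $s_j>\kappa\ln n$ contribute $O(1)$ to $I_n$. The other blocks contribute at most $(\kappa+o(1))\ln n$, by the rapid growth of $s_j$. Hence $\limsup I_n/\ln n\le\kappa<\overline d/2$. □

## 5 Instantaneous information gain

The information gained from the $n$th observation is $I_n^\Delta=I_n-I_{n-1}=I(\Theta;Y_n\mid Y^{n-1})$. By conditional independence it is nonincreasing in $n$.

Theorem 4 of [9] asserts that if (B) holds, $d$ exists and is finite, and $nI^\Delta_n$ converges, then the limit is $d/2$. Its proof invokes a result that requires (F). Once again the relevant condition is metric order zero.

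**Theorem 5**

1. *On a family of metric order zero, if $d$ exists and is finite and $nI_n^\Delta$ converges, then the limit is $d/2$.*
2. *For all $0<\alpha,d<\infty$, there is a compact family of metric order $\alpha$ satisfying (B), and a prior of information dimension $d$, with*
$$\lim_{n\to\infty}nI_n^\Delta=\frac d{2+\alpha}.$$

Proof: If $nI_n^\Delta$ converges, then $I_n/\ln n$ has the same limit. So part 1 follows from Theorem 3(1).

For part 2, use the parity model with
$$t_j=\sqrt j,\qquad\tau_j=e^{-2t_j},\qquad k_j=\lceil e^{\alpha t_j}\rceil,$$
starting from a large index. Let $\Theta$ consist of the sequences with at most one active coordinate. This space is compact and has order $\alpha$. Let $S_j$ be the set on which coordinate $j$ is active, and take $w_j=d(t_{j+1}-t_j)$. By Lemma 2, $H_\epsilon=d\ln(1/\epsilon)+O(1)$.

We estimate $I_n(\mu_j)$ by the usual random coding argument. Let $\Lambda_x$ be the likelihood ratio of $x\in S_j$ against the parameter with no active coordinate. Let $W=\ln\Lambda_x$ for the true $x$. Then $W$ has mean $n\tau_jC_0$ and variance at most $n\tau_j$. In particular,
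$$I_n(\mu_j)\le\min(k_j\ln2,\ n\tau_jC_0).$$

Condition on the true $x$, on which observations have index $j$, and on their noise bits $z+u\cdot x$. This fixes $W$. For $x'\ne x$, the bits $u\cdot(x+x')$ remain independent and fair, so $\Lambda_{x'}$ has conditional mean 1. Jensen's inequality gives
$$I_n(\mu_j)\ge-\mathbb E\ln\left(2^{-k_j}+e^{-W}\right)\ge\min(k_j\ln2,\ n\tau_jC_0)-\sqrt{n\tau_j}-\ln2 .$$

Put $n_j=k_j\ln2/(\tau_jC_0)$. Use the last bound for $n\le n_j$, and monotonicity in $n$ beyond that point. Uniformly in $n$, we obtain
$$f_j(n)=\min(1,n/n_j)+O(k_j^{-1/2}).$$
For fixed $j$ the error tends to 0 as $n\to\infty$, by (4). Also $\sum w_jk_j^{-1/2}<\infty$. Dominated convergence and Lemma 2 therefore show that
$$I_n-\sum_jw_j\min(1,n/n_j)$$
converges to a finite constant.

Fix $\lambda>0$ and let $\psi(u)=\min(1,\lambda e^{-u})-\min(1,e^{-u})$. This function is continuous, vanishes on a left half-line, decays exponentially on the right, and has integral $\ln\lambda$. We have $\ln n_j=(2+\alpha)t_j+\text{const}+o(1)$ and $t_{j+1}-t_j\to0$. Convergence of Riemann sums gives
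$$I_{\lfloor\lambda n\rfloor}-I_n=d\sum_j(t_{j+1}-t_j)\,\psi\left(\ln\frac{n_j}n\right)+o(1)\longrightarrow\frac d{2+\alpha}\ln\lambda .$$

Since $I^\Delta_n$ is nonincreasing, $I_{\lfloor\lambda n\rfloor}-I_n\le(\lambda-1)nI_n^\Delta$ for $\lambda$ on either side of 1. Letting $\lambda\to1$ from above and from below proves the claim. □

## 6 Conclusion

The law $I_n\sim(d/2)\ln n$ needs no assumption on relative entropy, but it does need an assumption on the size of the family. For positive metric order $\alpha$, the information dimension determines the leading constant only within the factor $1+\alpha/2$. Even complete knowledge of the Hellinger metric and the prior cannot reduce this factor in general.

Two questions remain open. For Hellinger spaces, Theorem 2 determines the worst loss in $H_{c\epsilon}\le V_\epsilon$ to first order at $c=2$, but we do not know whether the loss is bounded for $2<c<4$. Also, Theorem 4(3) characterizes the families on which the dimension law holds for every prior only among those that satisfy (B). A characterization without (B) would have to use more than the Hellinger metric and the prior, at least when applied to one prior at a time, as Example 2 shows.
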